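\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Dimension Independent Generalization Error by\\ Empirical Risk Minimization: The Exact Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
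\maketitle

\begin{abstract}
One pass of stochastic gradient descent solves a convex learning problem with a sample size that does not depend on the dimension. A model trained to convergence on the same data can overfit. We ask how fast the Hessian spectrum must decay to make training to convergence safe. Suppose that the $j$-th eigenvalue of the population Hessian is at most $\lambda_j$ at every point, with no condition on the eigenvectors. We prove that empirical risk minimizers over a ball have a dimension independent sample complexity if and only if $\sum_j 1/(j^2\lambda_j)=\infty$. Thus a bounded trace is not necessary, and decay to zero is not sufficient. We also determine the sample complexity for every spectrum, up to a constant factor in the accuracy and a logarithmic factor that disappears for regular spectra. For $\lambda_j=1/j$ it is of order $\epsilon^{-3}$ with bounded gradient noise and $\epsilon^{-4}$ with bounded gradient variance. The lower bounds hold for all empirical minimizers at once. As an application, we show that, within a standard family of multi-class losses, the training error controls the test error uniformly in the model size exactly when the predicted probabilities are never sparse.
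\end{abstract}

\section{Introduction}

Large models often generalize much better than their number of parameters suggests. A common explanation is that the loss is nearly flat in most directions, so that the problem has a low effective dimension. \citet{CLT20} developed this explanation for stochastic gradient descent (SGD). They described low effective dimension through the decay of the Hessian spectrum, and derived error bounds for one pass of SGD that are essentially free of the ambient dimension.

Their bounds rest on the spectrum and also on the algorithm, which uses each sample once and may add a ridge penalty. It is natural to ask what the spectrum achieves alone. If a problem really has a low dimension, one should be able to drop the penalty, reuse the data until the training error is minimal, and still generalize.

We use the following setup. Let $W$ be a compact convex subset of the unit ball $\B\subset\R^p$, and let $f(w,\zeta)$ be a loss that is convex in $w$. Given \emph{i.i.d.} samples $\zeta_1,\ldots,\zeta_N$, the population and empirical risks are
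\[
F(w)=\E f(w,\zeta),\qquad \Fhat(w)=\frac1N\sum_{i=1}^N f(w,\zeta_i).
\]
Let $w^*$ minimize $F$ over $W$. The generalization error of $w$ is
\[
G(w)=F(w)-F(w^*).
\]
An empirical risk minimizer (ERM) is any minimizer of $\Fhat$ over $W$. Without further assumptions, an ERM can have a constant generalization error until $N$ is of order $p$ \citep{Feldman16}. Our question is the following.
\begin{quote}
\emph{How fast must the eigenvalues of $\nabla^2F(w)$ decay for every ERM to generalize with a sample size independent of $p$?}
\end{quote}
\citet[Section 3.2]{CLT20} suggest reading the effective dimension either from $\nabla^2F(w)$ or from a fixed matrix $A\succeq\nabla^2F(w)$, and they work with $A$. For our question the two readings give different answers. With a fixed $A$, any decay to zero is enough (Remark \ref{rem:envelope}). With the Hessian itself, the eigenvectors can rotate as $w$ moves, and a critical rate of decay appears.

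\subsection{Main results and paper organization}

Suppose that the $j$-th largest eigenvalue of $\nabla^2F(w)$ is at most $\lambda_j$ for all $w$. Our main finding is that this guarantees dimension independent generalization of ERM if and only if
\begin{equation}\label{eq:criterion}
\sum_{j=1}^\infty\frac{1}{j^2\lambda_j}=\infty .
\end{equation}

Section \ref{sec:bound} gives the quantitative form of this statement. At accuracy $\epsilon$, only the first $m$ eigenvalues matter, where $m$ is the index at which the partial sums of \eqref{eq:criterion} pass $1/\epsilon$. The effective dimension is $\sum_{j\le m}\min\{1,\lambda_j/\epsilon\}$. Theorem \ref{thm:upper} bounds the sample size of all near-minimizers of $\Fhat$ in these terms. Theorem \ref{thm:lower} constructs problems on which, with fewer samples, every ERM overfits.

Section \ref{sec:low} derives the criterion \eqref{eq:criterion}. It shows that when the series converges, the reciprocal of its sum gives the order of an error that no dimension independent sample size can remove. It also lists the rates for spectra near the threshold. Section \ref{sec:multi} applies the theory to multi-class models. All proofs are in the appendices.

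\subsection{Related works}

\citet{SSSS09} showed that ERM can fail on convex problems that SGD and regularized ERM both solve. For Lipschitz losses on the unit ball, \citet{Feldman16} proved that $\Omega(p/\epsilon+1/\epsilon^2)$ samples are needed for all ERMs to generalize, and \citet{CLY24} matched this up to a logarithm. \citet{BL26} showed that a unique ERM can fail in dimension linear in $N$. These are the closest results to ours, and we differ from them in three respects.
\begin{enumerate}
\item[1)] Dimension: their bounds are stated in terms of $p$. Ours depend on the spectrum only, and are finite for many spectra of infinite trace.
\item[2)] Upper bound: \citet{CLY24} cover the parameter set, which has no dimension independent cover. We cover the set of population gradients. Bounding its entropy is the main new step. We borrow their use of the nonnegativity of the sample Bregman divergence.
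\item[3)] Lower bound: our hard problems must obey all the eigenvalue bounds at every point of $\R^p$, which requires a new construction. It uses the nearly orthogonal directions of \citet{Feldman16}. It also uses a version of the link function of \citet{BL26} to steer all minimizers to a bad point.
\end{enumerate}

Dimension independent bounds for ERM are known under strong convexity or an added penalty \citep{SSSS09,LT24}. For least squares, \citet{BLLT20} characterize the covariance spectra under which minimum norm interpolation generalizes. In that problem the Hessian is constant. \citet{SVK25} show that flatness of the empirical risk around a minimizer does not imply generalization. Our condition concerns the population risk and is global.

In optimization, pointwise bounds on the Hessian trace serve as an effective dimension for zeroth-order methods \citep{YYFL23}, and they are known to be weaker than a bound by one fixed matrix \citep{ZO26}. Power laws have been observed in the Hessian spectra of trained networks \citep{Xie22}. We are not aware of earlier work that relates the series \eqref{eq:criterion} to generalization.

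Three ideas in our entropy bound have precedents elsewhere. Measuring a function by the size of its set of gradients comes from nonlinear large deviations \citep{CD16,Eldan18}. The proof of Lemma \ref{lem:subspace} halves a set repeatedly, as in the partial coloring method \citep{LM15}. Lemma \ref{lem:packing} trades entropy for covariance, in the spirit of \citet{Eldan20}.

\section{A Generalization Bound}\label{sec:bound}

\subsection{Preliminaries: spectral profiles and effective dimension}

We write $\eig_j(H)$ for the $j$-th largest eigenvalue of a symmetric matrix $H$, and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive universal constants whose values may change between occurrences. A \emph{profile} is a sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ that does not depend on $p$.

\begin{aspt}\label{aspt:spec}
Each $f(\cdot,\zeta)$ is convex on $\R^p$. The population risk $F$ is twice continuously differentiable, and
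\begin{equation}\label{eq:profile}
\eig_j(\nabla^2F(w))\le\lambda_j\qquad\text{for all } w\in\R^p,\ j\le p .
\end{equation}
\end{aspt}

The individual losses need not be smooth, and $\nabla f$ denotes a measurable choice of subgradient. We treat two noise models, indexed by $\kappa\in\{1,2\}$.

\begin{aspt}\label{aspt:noise}
The gradient noise $\xi(w)=\nabla f(w,\zeta)-\nabla F(w)$ satisfies one of the following conditions for all $w\in W$:
\[
\|\xi(w)\|\le1\quad(\kappa=1),\qquad\qquad \E\|\xi(w)\|^2\le1\quad(\kappa=2).
\]
\end{aspt}

A problem with radius $R$ and noise level $r$ reduces to this one after replacing $\epsilon$ by $\epsilon/(rR)$ and $\lambda_j$ by $\lambda_jR/r$.

\begin{defn}\label{defn:dim}
With the convention $1/0=\infty$, let $S_m=\sum_{j\le m}1/(j^2\lambda_j)$. For $s>0$, the \emph{cutoff} is
\[
m(s)=\sup\{m\ge0:\ S_m\le1/s\},
\]
and the \emph{effective dimensions} are
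\[
d(s)=\sum_{j\le m(s)}\Big(1\wedge\frac{\lambda_j}{s}\Big),\qquad
\bar d(s)=\sum_{j\le m(s)}\log\Big(1+\frac{\lambda_j}{s}\Big).
\]
\end{defn}

All three functions are nonincreasing in $s$. Without the cutoff, $s\,d(s)$ would be the sum $\sum_j s\wedge\lambda_j$ that controls the ridge bias in \citet{CLT20}. That sum is finite only for summable profiles. The two effective dimensions are close to each other:
\begin{equation}\label{eq:compare}
(\log2)\,d(s)\le\bar d(s)\le d(s)\log(e+\lambda_1/s).
\end{equation}

\subsection{Generalization bound for all empirical minimizers}

Our first result is deterministic. It limits the number of essentially different gradients of $F$, however the eigenvectors of the Hessian rotate.

\begin{thm}\label{thm:entropy}
Let $F\in C^2(\R^p)$ be convex and satisfy \eqref{eq:profile}. For every $s>0$, the set $\{\nabla F(w):w\in\B\}$ can be covered by at most $\exp(C\bar d(cs))$ balls of radius $s$.
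\end{thm}

It follows that $F$ is close on $\B$ to a maximum of boundedly many affine functions whenever $\bar d(cs)$ is finite. Affine functions can be estimated at a dimension independent rate, and this leads to the generalization bound.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{aspt:spec} and \ref{aspt:noise}, let $\epsilon,\beta\in(0,1]$ and
\[
N\ge C\Big(\frac{1}{\beta\epsilon^2}+\frac{\bar d(c\epsilon)}{\epsilon^\kappa}\Big).
\]
Then with probability at least $1-\beta$, every $w\in W$ with $\Fhat(w)\le\min_W\Fhat+\epsilon/5$ satisfies $G(w)\le\epsilon$.
\end{thm}

The theorem applies to any training method that reaches this empirical accuracy. In particular, it places no limit on the number of passes that SGD makes over the data.

\subsection{A matching lower bound}

\begin{thm}\label{thm:lower}
Fix a profile and $\kappa\in\{1,2\}$. Suppose that
\[
\epsilon\le c,\qquad d(C\epsilon)\ge C,\qquad N\le\frac{c\,d(C\epsilon)}{\epsilon^\kappa}.
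\]
Then there is a problem with $W=\B$ and twice continuously differentiable losses, satisfying Assumptions \ref{aspt:spec} and \ref{aspt:noise}, in which with probability at least $3/4$ every ERM $\widehat w$ has $G(\widehat w)>\epsilon$.
\end{thm}

Since every ERM fails, so does the one of minimum norm, which is the limit of the ridge solutions as the penalty vanishes. On the same problem, one pass of averaged projected SGD reaches error $\epsilon$ with $O(\epsilon^{-2}+\lambda_1/\epsilon)$ samples \citep{Lan12}.

\subsection{Sample size with a given generalization error target}

Let $N_\kappa(\epsilon)$ be the least $N_0$ with the following property. For all $N\ge N_0$, all $p$, and all problems satisfying Assumptions \ref{aspt:spec} and \ref{aspt:noise}, with probability at least $3/4$ every ERM has generalization error at most $\epsilon$. If there is no such $N_0$, put $N_\kappa(\epsilon)=\infty$.

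\begin{cor}\label{cor:sample}
For every profile and every $\epsilon\le c$,
\[
c\Big(\frac1{\epsilon^2}+\frac{d(C\epsilon)}{\epsilon^\kappa}\Big)\le N_\kappa(\epsilon)\le C\Big(\frac1{\epsilon^2}+\frac{\bar d(c\epsilon)}{\epsilon^\kappa}\Big).
\]
If $\lambda_{2j}\ge\vartheta\lambda_j$ for all $j$ and some $\vartheta>0$, then $\bar d\le C_\vartheta\, d$, where $C_\vartheta$ depends only on $\vartheta$.
\end{cor}

\subsection{Interpretation of the series}\label{sec:interp}

This subsection is informal. The known examples of overfitting in convex problems are built from a maximum of many linear functions, one of which the sample fails to reveal. So we should ask how well a maximum can be imitated under \eqref{eq:profile}. A standard smoothing of $\max_iu_i$ is
\begin{equation}\label{eq:smoothmax}
\Phi(u)=\max_{\pi}\Big\{\ip{\pi}{u}-\sum_i\phi(\pi_i)\Big\},
\end{equation}
where $\pi$ ranges over probability vectors and $\phi$ is convex. Its Hessian is at most $\diag(1/\phi''(\pi_i))$, and the $j$-th largest weight is at most $1/j$. To meet the profile we therefore take $\phi''=1/\lambda_j$ on the interval $(\frac1{j+1},\frac1j]$.

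With $m$ coordinates, the smoothing error is then about $\int_{1/m}^1\phi''$, which is of order $S_m$. For a loss of size $\epsilon$ the relative error is $\epsilon S_m$, so the imitation works in up to $m(\epsilon)$ dimensions. Within those dimensions, the profile leaves room for about $e^{d(\epsilon)}$ nearly orthogonal linear functions. Theorem \ref{thm:entropy} says that no other construction does essentially better.

\section{Low Effective Dimension}\label{sec:low}

\subsection{The exact threshold}

Define the \emph{error floor} of a profile by $\epsilon_\infty=\inf\{\epsilon\in(0,1]:N_\kappa(\epsilon)<\infty\}$, with $\inf\emptyset=1$.

\begin{thm}\label{thm:threshold}
For every profile and both noise models,
\[
c\,\Big(1\wedge\frac1{S_\infty}\Big)\le\epsilon_\infty\le C\,\Big(1\wedge\frac1{S_\infty}\Big),\qquad S_\infty=\sum_{j=1}^\infty\frac1{j^2\lambda_j}.
\]
In particular, $N_\kappa(\epsilon)$ is finite for all $\epsilon>0$ if and only if $S_\infty=\infty$.
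\end{thm}

The floor is thus given by a weighted harmonic mean of the eigenvalue bounds. Above it, every ERM generalizes with a sample size independent of $p$. Sufficiently far below it, for each $N$ there is a problem on which all ERMs overfit.

\subsection{Spectra near the threshold}

\begin{prop}\label{prop:rates}
As $\epsilon\to0$, the sample complexity has the following orders. The implied constants depend on the profile only.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
order of $\lambda_j$ & bounded noise, $N_1(\epsilon)$ & bounded variance, $N_2(\epsilon)$\\ \hline
$j^{-a}$, $a>1$ & $\epsilon^{-2}$ & $\epsilon^{-2-1/a}$\\
$j^{-1}$ & $\epsilon^{-3}$ & $\epsilon^{-4}$\\
$j^{-1}\log^b(ej)$, $|b|<1$ & $\epsilon^{-1-2/(1-b)}$ & $\epsilon^{-2-2/(1-b)}$\\
$j^{-1}\log(ej)$ & $\exp(\Theta(1/\epsilon))$ & $\exp(\Theta(1/\epsilon))$\\
$j^{-1}\log^b(ej)$, $b>1$ & $\infty$ & $\infty$\\
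$j^{-a}$, $0\le a<1$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
\end{prop}

Only the first row has a bounded trace. In the next three rows the trace may grow with $p$, and yet the sample size does not.

\begin{rem}\label{rem:envelope}
Suppose that $\nabla^2F(w)\preceq A$ for one fixed matrix with $\eig_j(A)\le\lambda_j$, as in \citet{CLT20}. Then $\nabla F(w)-\nabla F(0)=Hw$ for some $0\preceq H\preceq A$. For $w\in\B$, the Cauchy--Schwarz inequality puts this vector within $\sqrt{\lambda_1\lambda_{k+1}}$ of the span of the top $k$ eigenvectors of $A$. The gradients therefore have dimension independent covering numbers as soon as $\lambda_j\to0$. The proof of Theorem \ref{thm:upper} uses nothing else about the Hessian. Hence the profile $j^{-1/2}$ prevents overfitting when it bounds a fixed $A$, but not when it bounds the Hessian at each point.
\end{rem}

\begin{rem}\label{rem:local}
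It is not enough to impose \eqref{eq:profile} on $\B$. Consider the following variant of the example of \citet{SSSS09}. Let $\zeta$ be a uniformly random subset of $\{1,\ldots,p\}$, and let $f(w,\zeta)=\sum_{a\in\zeta}(w_a-3/4)_+^3$. On $\B$, the population Hessian has rank at most one. If $p\gg2^N$, then with high probability some coordinate $a$ occurs in no sample. The basis vector $e_a$ is then an ERM, and $G(e_a)=1/128$.
\end{rem}

\section{Overparameterization in Multi-class Models}\label{sec:multi}

Hessians with rotating eigenvectors occur in multi-class models, where the curved directions correspond to the classes that currently score highest. Let $\zeta=(X,y)$, where $y\in\{1,\ldots,k\}$ is a label and $X\in\R^{k\times p}$ has operator norm at most one. The vector $Xw$ contains the scores of the $k$ classes. With $\Phi$ as in \eqref{eq:smoothmax}, the Fenchel--Young loss of \citet{BMN20} is, up to a constant,
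\[
f(w,\zeta)=\Phi(Xw)-(Xw)_y .
\]
We assume that $\phi\in C[0,1]\cap C^2(0,1]$, that $\phi(0)=0$, and that $\phi''$ is positive and nonincreasing. The choice $\phi(v)=v\log v$ gives logistic regression. Multiples of $v^\alpha$ with $1<\alpha\le2$ give the entmax and sparsemax losses.

The predicted distribution $\nabla\Phi(u)$ has full support for all $u$ exactly when $\phi'(0+)=-\infty$. This is the criterion \eqref{eq:criterion} for the profile $\lambda_j=1/\phi''(1/j)$. Applying Theorem \ref{thm:entropy} to each individual loss gives the following result.

\begin{prop}\label{prop:multi}
Let $\Delta_N$ be the supremum of $\E\sup_{w\in\B}(F(w)-\Fhat(w))$ over all $k$, all $p$ and all data distributions. If $\phi'(0+)=-\infty$, then $\Delta_N\to0$ as $N\to\infty$. Otherwise $\inf_N\Delta_N>0$.
\end{prop}

The first case includes $\phi''(v)=1/(v\log(e/v))$, for which $\tr\nabla^2\Phi(0)$ grows like $\log k$. The second case includes entmax for every $\alpha>1$, however close $\alpha$ is to one.

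\section{Conclusions and Future Works}

We have determined which Hessian spectra make a convex model safe to train to convergence in any dimension. The answer is the divergence of $\sum_j1/(j^2\lambda_j)$, and the partial sums of this series also determine the sample size.

Some questions remain. First, the two sides of Corollary \ref{cor:sample} evaluate the effective dimension at different multiples of $\epsilon$, and for irregular profiles they can also differ by the logarithm in \eqref{eq:compare}. Our constants are large, and we have not tried to reduce them. Second, we assume that each loss is convex, while \citet{CLT20} allow some non-convexity. Third, Remark \ref{rem:local} shows that the Hessian matters outside the constraint set. It would be useful to know how far outside it has to be controlled.

\appendix

\section{Proof of the Upper Bounds in Section \ref{sec:bound}}

\subsection{Preliminaries}

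In this subsection, $\mu_1\ge\mu_2\ge\cdots>0$, and $\Psi\in C^2(\R^p)$ has a positive definite Hessian with
\begin{equation}\label{eq:dual}
\eig_j\big(\nabla^2\Psi(y)^{-1}\big)\le\mu_j\qquad\text{for all } y\in\R^p,\ j\le p .
\end{equation}
The set $\calK\subseteq\B$ is convex, and $0\le\Psi\le3$ on $\calK$. Finally, $n$ is an integer with
\begin{equation}\label{eq:long}
\sum_{j\le n}\frac1{j^2\mu_j}>C_0:=2^{24}.
\end{equation}

\begin{lem}\label{lem:subspace}
There is a subspace $E$ of dimension less than $16n$ such that every point of $\calK$ is within distance $1/8$ of $E$.
\end{lem}

\begin{proof}
Suppose not, and choose $L$ with $n\le2^L<2n$. We can then pick $8\cdot2^L$ points $y_1,y_2,\ldots$ of $\calK$, each at distance more than $1/8$ from the span of the preceding ones. Write $\bar y_I$ for the average of the points with indices in $I$. We claim that every index set $I$ of size $8k$ contains a set $I'$ of size $4k$ with
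\begin{equation}\label{eq:halving}
\Psi(\bar y_{I'})\ge\Psi(\bar y_I)+\frac{2^{-22}}{k\mu_k}.
\end{equation}

List $I$ as $a_1<b_1<\cdots<a_{4k}<b_{4k}$. Put $z_i=y_{b_i}-y_{a_i}$ and
\[
y(t)=\bar y_I+\frac1{8k}\sum_{i=1}^{4k}t_iz_i\in\calK,\qquad t\in[-1,1]^{4k}.
\]
At each vertex of the cube, $y(t)$ equals $\bar y_{I'}$ for some $I'\subset I$ of size $4k$. Each $z_i$ has norm at most $2$, and is at distance more than $1/8$ from the span of the preceding ones.

Consider any $2k$ of the $z_i$, and let $g_1\ge\cdots\ge g_{2k}$ be the eigenvalues of their Gram matrix. The product of these eigenvalues is at least $8^{-4k}$, and their sum is at most $8k$. Thus $g_1\cdots g_k\le8^k$, and $g_k^k\ge g_{k+1}\cdots g_{2k}\ge8^{-5k}$. So there is a $k$-dimensional space of vectors $v$, supported on the chosen coordinates, on which $\|\sum_iv_iz_i\|^2\ge8^{-5}\|v\|^2$. By \eqref{eq:dual} and the Courant--Fischer theorem, at every $t$ this space contains a unit vector along which the second derivative of $\Psi(y(t))$ is at least
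\[
\frac{8^{-5}}{64k^2\mu_k}=:4\theta .
\]

Now let $t$ maximize $\Psi(y(t))-\theta\|t\|^2$ over the cube. If $2k$ coordinates of $t$ were in $(-1,1)$, the direction just found would contradict the second order condition for a maximum. Hence $\|t\|^2\ge2k$. Comparison with $t=0$ gives $\Psi(y(t))\ge\Psi(\bar y_I)+2k\theta$. By convexity, some vertex has a value at least as large. This proves \eqref{eq:halving}.

Apply \eqref{eq:halving} successively with $k=2^L,2^{L-1},\ldots,1$. Since $\sum_{k/2<j\le k}j^{-2}\le1/k$ for these $k$, we get
\[
3\ge2^{-22}\sum_{l=0}^L\frac1{2^l\mu_{2^l}}\ge2^{-22}\sum_{j\le n}\frac1{j^2\mu_j}>4,
\]
which is a contradiction.
\end{proof}

\begin{lem}\label{lem:packing}
If $z_1,\ldots,z_J\in\calK$ have pairwise distances at least $1/2$, then $\log J\le3+C\sum_{j\le n}\mu_j$.
\end{lem}

\begin{proof}
We may assume that $H=\log J\ge3$. Let $\Ent(\pi)=-\sum_a\pi_a\log\pi_a$, and let the probability vector $\pi$ maximize
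\[
\Psi\Big(\sum_a\pi_az_a\Big)+\frac6H\Ent(\pi).
\]
All $\pi_a$ are positive, because the entropy has infinite slope at the boundary. Comparison with the uniform vector gives $\Ent(\pi)\ge H/2$. On the other hand, $\Ent(\pi)\le\log2+(1-\max_a\pi_a)H$. Therefore $\max_a\pi_a\le3/4$.

Let $\bar z$ and $V$ be the mean and covariance of the points under $\pi$, and let $P$ be the orthogonal projection onto the subspace of Lemma \ref{lem:subspace}. The projected points have pairwise distances at least $1/4$, so
\begin{equation}\label{eq:spread}
\tr(PV)=\frac12\sum_{a,b}\pi_a\pi_b\|P(z_a-z_b)\|^2\ge\frac{1-\max_a\pi_a}{32}\ge\frac1{128}.
\end{equation}

Put $B=\nabla^2\Psi(\bar z)$. For $x\in\R^p$, the numbers $v_a=\pi_a\ip{z_a-\bar z}{x}$ satisfy
\[
\sum_av_a=0,\qquad\sum_av_az_a=Vx,\qquad\sum_a\frac{v_a^2}{\pi_a}=x^TVx .
\]
The second order condition in the direction $v$ therefore gives $VBV\preceq(6/H)V$. It follows that every eigenvalue of $B^{1/2}VB^{1/2}$ is at most $6/H$, that is, $V\preceq(6/H)B^{-1}$. By \eqref{eq:dual},
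\[
\tr(PV)\le\frac6H\sum_{j\le16n}\mu_j\le\frac{96}H\sum_{j\le n}\mu_j .
\]
Combining this with \eqref{eq:spread} proves the lemma.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
We first note that
\begin{equation}\label{eq:infinite}
m(s)=\infty\quad\Longrightarrow\quad d(s)=\bar d(s)=\infty .
\end{equation}
Indeed, put $b_j=1\wedge(\lambda_j/s)$. For every finite $m\le m(s)$,
\begin{equation}\label{eq:three}
\sum_{j\le m}\frac1{j^2b_j}\le\sum_{j\le m}\frac1{j^2}+sS_m\le3 .
\end{equation}
The Cauchy--Schwarz inequality then gives $3\sum_{j\le m}b_j\ge(\sum_{j\le m}1/j)^2$, and \eqref{eq:infinite} follows.

We may therefore assume that $m:=m(s/C_0)$ is finite. Let $\Gamma=\nabla F(\B)$. This set lies in the ball of radius $\lambda_1$ around $\nabla F(0)$, so we may also assume that $\lambda_1>s$. Then $m\ge1$.

\medskip\noindent\textbf{Step 1:} we cover a ball by balls of half the radius. Fix $w_0\in\B$, $t\ge s$ and a small $\tau>0$. With $*$ denoting the convex conjugate, put
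\[
\widetilde F(w)=\frac{F(w_0+w)-F(w_0)-\ip{\nabla F(w_0)}{w}}{t},\qquad
\Psi=\Big(\widetilde F+\frac\tau2\|\cdot\|^2\Big)^*+\frac12\|\cdot\|^2 .
\]
The Hessians of conjugate functions are inverse to each other. Hence $\Psi$ satisfies \eqref{eq:dual} with $\mu_j=1\wedge(\lambda_j/t+\tau)$. Since $tS_{m+1}>C_0$, condition \eqref{eq:long} holds with $n=m+1$ when $\tau$ is small enough.

We have $\widetilde F\ge0=\widetilde F(0)$, so $\Psi\ge0$. If $y=\nabla\widetilde F(w)$ with $\|w\|\le2$ and $\|y\|\le1$, then
\[
\Psi(y)\le\ip{y}{w}-\widetilde F(w)+\tfrac12\le3 .
\]
We apply Lemma \ref{lem:packing} to $\calK=\{y\in\B:\Psi(y)\le3\}$ and take a maximal separated set of such gradients. This shows that the part of $\Gamma$ within distance $t$ of $\nabla F(w_0)$ is covered by at most
\[
\exp\Big(C+C\sum_{j\le m}1\wedge\frac{\lambda_j}t\Big)
\]
balls of radius $t/2$ with centers in $\Gamma$.

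\medskip\noindent\textbf{Step 2:} we iterate over the scales. Use Step 1 with $t=2^ks$ for $k=k_0,\ldots,1$, where $k_0=\lceil\log_2(\lambda_1/s)\rceil$. We have $k_0\le C\log(1+\lambda_1/s)$, and $\sum_{k\ge1}1\wedge(2^{-k}x)\le C\log(1+x)$ for $x\ge0$. So the logarithm of the total number of balls is at most
\[
C\sum_{j\le m}\log(1+\lambda_j/s)\le C\bar d(s/C_0).\qedhere
\]
\end{proof}

For the next proof, write $\E_N$ for the sample average. We use the following consequence of the inequality of \citet{Bousquet02}. Let $Z=\sup_g(\E g-\E_Ng)$ over a separable class of functions with values in $[0,L]$ and variances at most $v$. Then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:bousquet}
Z\le2\E Z+\sqrt{\frac{2vt}N}+\frac{4Lt}{3N}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mathcal L=\{w\in W:G(w)=\epsilon\}$. It suffices to show that, with probability at least $1-\beta$,
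\begin{equation}\label{eq:goal}
\Fhat(w)-\Fhat(w^*)\ge\epsilon/4\qquad\text{for all } w\in\mathcal L .
\end{equation}
Indeed, if $G(w)>\epsilon$, then the segment from $w^*$ to $w$ meets $\mathcal L$, and the convexity of $\Fhat$ extends \eqref{eq:goal} to $w$.

\medskip\noindent\textbf{Step 1:} we replace the loss by affine minorants. By Theorem \ref{thm:entropy}, we can split $\mathcal L$ into $J\le\exp(C\bar d(c\epsilon))$ cells, on each of which $\nabla F$ varies by at most $\epsilon/16$. Fix a cell and a point $u$ in it. For $w$ in the cell, define the random variables
\begin{align*}
h(w)&=f(w,\zeta)-f(w^*,\zeta)-\ip{\xi(w^*)}{w-w^*},\\
\ell(w)&=f(u,\zeta)+\ip{\nabla f(u,\zeta)}{w-u}-f(w^*,\zeta)-\ip{\xi(w^*)}{w-w^*}.
\end{align*}
Convexity gives $h(w)\ge\ell(w)$ and $h(w)\ge\ip{\nabla F(w^*)}{w-w^*}\ge0$. Moreover $\E h(w)=\epsilon$, and
\[
0\le\epsilon-\E\ell(w)\le\ip{\nabla F(w)-\nabla F(u)}{w-u}\le\epsilon/8 .
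\]
The fluctuation of $\ell(w)$ is
\begin{equation}\label{eq:fluct}
\ell(w)-\E\ell(w)=\int_0^1\ip{\xi(w^*+t(u-w^*))}{u-w^*}\,dt+\ip{\xi(u)}{w-u}-\ip{\xi(w^*)}{w-w^*}.
\end{equation}
Its norm is at most $6$, in $L^\infty$ if $\kappa=1$ and in $L^2$ if $\kappa=2$.

\medskip\noindent\textbf{Step 2:} we truncate. Let $L=73\,\epsilon^{1-\kappa}$ and $g(w)=\ell(w)_+\wedge L$, so that $0\le g(w)\le h(w)$. If $\kappa=1$, then $\ell(w)\le L$. If $\kappa=2$, the inequality $(x-a)_+\le x^2/(4a)$ with $a=72/\epsilon$ gives $\E(\ell(w)-L)_+\le\epsilon/8$. In both cases,
\[
\E g(w)\ge3\epsilon/4,\qquad \E g(w)^2\le L\epsilon .
\]

\medskip\noindent\textbf{Step 3:} we control the deviation over each cell. Let $Z=\sup_w(\E g(w)-\E_Ng(w))$, where $w$ ranges over the cell, and let $\sigma_i$ be independent random signs. By \eqref{eq:fluct}, $\ell(w)$ equals $\E\ell(w)+\ip{\xi(u)-\xi(w^*)}{w}$ plus a term that does not depend on $w$. Symmetrization and the contraction principle give
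\[
\E Z\le2\,\E\sup_w\frac1N\sum_{i=1}^N\sigma_i\ell_i(w)\le\frac{2(\epsilon+2)}{\sqrt N}\le\frac6{\sqrt N},
\]
where $\ell_i$ is $\ell$ evaluated at $\zeta_i$. Apply \eqref{eq:bousquet} with $v=L\epsilon$ and $t=\log(2J/\beta)$, and note that $L/\epsilon=73\epsilon^{-\kappa}$. For the stated $N$, with probability at least $1-\beta/2$ we have $Z\le\epsilon/4$ in every cell. On this event, $\E_Nh(w)\ge\epsilon/2$ for all $w\in\mathcal L$.

By Chebyshev's inequality, $\|\E_N\xi(w^*)\|\le\epsilon/8$ with probability at least $1-\beta/2$. Since
\[
\Fhat(w)-\Fhat(w^*)=\E_Nh(w)+\ip{\E_N\xi(w^*)}{w-w^*},
\]
the two events together imply \eqref{eq:goal}.
\end{proof}

\section{Proof of the Lower Bound in Section \ref{sec:bound}}

We construct the loss through its convex conjugate. We first find exponentially many nearly orthogonal unit vectors. We then find a convex function on their convex hull that is bounded by a constant and is curved enough for its conjugate to obey the profile.

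\subsection{Preliminaries}

In Lemmas \ref{lem:cloud}--\ref{lem:losses} we are given $1\ge\mu_1\ge\cdots\ge\mu_n>0$ with
\begin{equation}\label{eq:short}
\sum_{j\le n}\frac1{j^2\mu_j}+\frac1{n\mu_n}\le600,
\end{equation}
and $D=\sum_{j\le n}\mu_j$ exceeds a sufficiently large universal constant. We put $\mu_j=\mu_n$ for $j>n$, and
\[
h=\lfloor D/2\rfloor,\qquad M=\diag(\mu_j\wedge\mu_h)_{j\le n},\qquad K=\lfloor e^{D/1000}\rfloor .
\]

\begin{lem}\label{lem:cloud}
There are unit vectors $y_1,\ldots,y_K\in\R^n$ with the following properties.
\begin{enumerate}
\item[1)] $\ip{y_a}{y_b}\le1/10$ for $a\ne b$.
\item[2)] For every index set $I$ there is a matrix $Q_I\succeq0$ with $\tr Q_I\le4$ such that
\begin{equation}\label{eq:cloud}
\sum_{a\in I}y_ay_a^T\preceq72\,\Id+|I|\,M^{1/2}\Big(\frac{144}D\Id+Q_I\Big)M^{1/2}\preceq72\,\Id+5|I|M .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
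We have $\tr M\ge D-h\ge D/2$. So $\Sigma=M/\tr M$ has trace one and satisfies $\Sigma\preceq2M/D$. Let $y_a=\Sigma^{1/2}\sigma_a$, where the $\sigma_a$ are independent and uniform on $\{\pm1\}^n$. These are unit vectors. Since $\tr\Sigma^2\le2/D$, Hoeffding's inequality shows that 1) fails with probability at most $K^2e^{-D/400}$.

For 2), fix $I$ of size $i\ge1$. Let $R$ be the $n\times i$ matrix with columns $\sigma_a$, $a\in I$, and put $B=(\Id+i\Sigma)^{-1/2}\Sigma^{1/2}$. For a standard Gaussian matrix $\mathcal G$ of the same size, Chevet's inequality states that $\E\|B\mathcal G\|\le\|B\|_F+\sqrt i\,\|B\|$ \citep{Vershynin18}. Here the right side is at most $2$. By Jensen's inequality, $\E\|BR\|\le\sqrt{\pi/2}\,\E\|B\mathcal G\|\le3$. Thus $R$ belongs to the convex set $\mathcal A=\{X:\|BX\|\le6\}$ with probability at least $1/2$.

For independent signs and a convex set $\mathcal A$, the inequality of \citet{Talagrand95} gives
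\[
\Prob(R\in\mathcal A)\,\Prob(\mathrm{dist}_F(R,\mathcal A)>t)\le e^{-t^2/16},
\]
where the distance is in the Frobenius norm. So, outside an event of probability $2e^{-iD/16}$, we can write $R=X+E$ with $X\in\mathcal A$ and $\|E\|_F^2\le iD$. Then
\[
\sum_{a\in I}y_ay_a^T\preceq2\Sigma^{1/2}(XX^T+EE^T)\Sigma^{1/2}\preceq72(\Id+i\Sigma)+2\Sigma^{1/2}EE^T\Sigma^{1/2}.
\]
This gives the first inequality of \eqref{eq:cloud} with $Q_I=2EE^T/(i\tr M)$. The second holds because $D\ge144$. The total failure probability is at most $K^2e^{-D/400}+\sum_{i\ge1}2K^ie^{-iD/16}<1$.
\end{proof}

Fix these vectors, and let $\calK$ be their convex hull.

\begin{lem}\label{lem:potential}
There is $\Psi\in C^2(\R^n)$ with a positive definite Hessian such that, for all $y\in\calK$ and $i\le n$,
\[
0\le\Psi(y)\le5000,\qquad\eig_i\big(\nabla^2\Psi(y)^{-1}\big)\le385\,\mu_{\lceil i/6\rceil}.
\]
\end{lem}

\begin{proof}
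\textbf{Step 1:} we build a smooth hinge function. Let $r(v)=\mu_j$ for $v\in(\frac2{j+1},\frac2j]$, and $r(v)=\mu_1$ for $v>2$. By \eqref{eq:short}, $\int_0^2dv/r(v)\le1200$. Put $t_0=1250$. Choose a continuous function $\tilde r\le r$ that vanishes at $0$, is positive elsewhere, and satisfies $\int_0^2dv/\tilde r(v)\le t_0$.

Let $\psi=0$ on $(-\infty,t_0]$. On $[t_0,\infty)$, let $\psi'$ be the inverse of the map $v\mapsto t_0+\int_0^v1/\tilde r$. Then $\psi''=\tilde r(\psi')$, so $\psi$ is convex and $C^2$, and
\begin{equation}\label{eq:hinge}
\psi'(2t_0)\ge2,\qquad\qquad\psi'(u)\le2/j\ \Longrightarrow\ \psi''(u)\le\mu_j .
\end{equation}
For each of the two matrices $P=\mu_h\Id$ and $P=M$, define the strongly convex function
\[
U_P(w)=\frac12w^TPw+\sum_{a=1}^K\psi(\ip{y_a}{w}).
\]
We take $\Psi=U_{\mu_h\Id}^*+U_M^*$. The first summand will control the eigenvalues of index below $3h$, and the second will control the others.

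\medskip\noindent\textbf{Step 2:} we describe the points at which $\nabla U_P$ lies in $\calK$. Let $y\in\calK$, let $w$ solve $\nabla U_P(w)=y$, and put $u_a=\ip{y_a}{w}$. Then
\[
w^TPw+\sum_au_a\psi'(u_a)=\ip{y}{w}\le\max_au_a .
\]
All terms on the left are nonnegative, so \eqref{eq:hinge} forces $\max_au_a\le2t_0$. Consequently
\[
w^TPw\le2t_0,\qquad\sum_a\psi'(u_a)\le2,\qquad0\le U_P^*(y)\le\ip{y}{w}\le2t_0 .
\]
The last bound gives $0\le\Psi(y)\le5000$.

Let $I=\{a:u_a>t_0\}$. Since $M\preceq P$, inequality \eqref{eq:cloud} gives $|I|t_0^2\le72\|w\|^2+10t_0|I|$. As $\|w\|^2\le2t_0/\eig_n(P)$, we obtain
\begin{equation}\label{eq:active}
|I|\le1/\eig_n(P).
\end{equation}
List the vectors with indices in $I$ as $y_{(1)},y_{(2)},\ldots$, in decreasing order of $u_a$. The $j$-th has $\psi'(u_a)\le2/j$. By \eqref{eq:hinge}, for every $k\ge1$,
\begin{equation}\label{eq:hessU}
\nabla^2U_P(w)\preceq P+R_k+(\text{a matrix of rank less than }k),\qquad R_k=\sum_{k\le j\le|I|}\mu_jy_{(j)}y_{(j)}^T .
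\end{equation}

\medskip\noindent\textbf{Step 3:} we bound the eigenvalues. For $P=\mu_h\Id$, \eqref{eq:cloud} and \eqref{eq:active} give $R_k\preceq77\mu_k\Id$. Therefore
\begin{equation}\label{eq:top}
\eig_k(\nabla^2U_{\mu_h\Id}(w))\le78\,\mu_{k\wedge h}.
\end{equation}

For $P=M$, write
\[
R_k=\int_0^{\mu_k}\ \sum_{k\le j\le|I|,\ \mu_j>t}y_{(j)}y_{(j)}^T\,dt .
\]
The number of terms in the sum integrates to at most $\sum_{j\le|I|}\mu_j$. By \eqref{eq:active}, this is at most $D+1\le2D$. Applying the first inequality of \eqref{eq:cloud} for each $t$ gives
\[
R_k\preceq72\mu_k\Id+M^{1/2}(288\,\Id+Q)M^{1/2},\qquad Q\succeq0,\quad\tr Q\le8D\le24h .
\]
At most $h$ eigenvalues of $Q$ exceed $24$. So by \eqref{eq:hessU}, $\nabla^2U_M(w)$ is at most $72\mu_k\Id+313M$ plus a matrix of rank less than $k+h$. For $h\le k\le n/3$, Weyl's inequality yields
\begin{equation}\label{eq:bottom}
\eig_{3k}(\nabla^2U_M(w))\le385\,\mu_k .
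\end{equation}

Finally, $\nabla^2\Psi(y)^{-1}\preceq\nabla^2U_P^*(y)^{-1}=\nabla^2U_P(w)$ for each $P$ and its corresponding $w$. For $i<3h$ we use \eqref{eq:top} with $k=i$. For $i\ge3h$ we use \eqref{eq:bottom} with $k=\lfloor i/3\rfloor$.
\end{proof}

Averaging many matrices does not preserve bounds on their eigenvalues. We therefore arrange that, near each point, the population risk is an average of only two functions. Let $T=10^5$.

\begin{lem}\label{lem:losses}
There are nonnegative, convex, $2T$-Lipschitz functions $q_\omega\in C^2(\R^n)$, indexed by the subsets $\omega\subseteq\{1,\ldots,K\}$, with the following properties.
\begin{enumerate}
\item[1)] $q_\omega(0)=0$. Moreover $q_\omega(y_a/2)=0$ if $a\in\omega$, and $q_\omega(y_a/2)\ge4$ if $a\notin\omega$.
\item[2)] The average $\bar q$ over all $\omega$ satisfies $\eig_l(\nabla^2\bar q(x))\le4000\,T^2\mu_{\lceil l/24\rceil}$ for all $x\in\R^n$ and $l\le n$.
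\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi(v)=8000\,T(v-3/4)_+^3$, so that $\varphi(4/5)=T$. Put $\Psi_\omega(y)=\Psi(y)+\sum_{a\in\omega}\varphi(\ip{y_a}{y})$. With $Y=[y_1,\ldots,y_K]$ and $\pi$ ranging over probability vectors, define
\[
g_\omega(x)=\max_\pi\Big\{\ip{Y\pi}{x}-\Psi_\omega(Y\pi)+\frac{\Ent(\pi)}{\log K}\Big\}.
\]
The maximizer is unique and has positive entries. By the implicit function theorem, it is a $C^1$ function of $x$. Since $\nabla g_\omega=Y\pi\in\calK$, the function $g_\omega$ is convex, $C^2$ and $1$-Lipschitz.

Let $Y_0$ be the restriction of $Y$ to the vectors with zero sum, and let $B=\nabla^2\Psi_\omega(Y\pi)$. Differentiating the optimality condition gives
\begin{equation}\label{eq:hessg}
\nabla^2g_\omega(x)=Y_0(Y_0^TBY_0+B')^{-1}Y_0^T\preceq B^{-1}\preceq\nabla^2\Psi(Y\pi)^{-1},
\end{equation}
where $B'\succ0$ is the contribution of the entropy.

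We have $g_\omega(0)\le1$. If $a\notin\omega$, the choice $\pi=e_a$ gives $g_\omega(Ty_a)\ge T-5000$. If $a\in\omega$, then
\[
g_\omega(Ty_a)\le1+\max_{v\le1}(Tv-\varphi(v))\le1+0.8\,T .
\]
Choose a convex $\rho\in C^2(\R)$ that vanishes on $(-\infty,1+0.8T]$ and satisfies $\rho'\le1$, $\rho''\le1$ and $\rho(T-5000)\ge4$. Then $q_\omega(x)=\rho(g_\omega(2Tx))$ satisfies 1).

For 2), consider the closed caps $\mathcal C_a=\{y\in\calK:\ip{y_a}{y}\ge3/4\}$. They are disjoint, because $\|y_a+y_b\|^2\le2.2<(3/2)^2$ for $a\ne b$. So every point of $\R^n$ has a neighborhood $\mathcal U$ and an index $a$ such that, on $\mathcal U$, the gradient $\nabla g_\emptyset$ avoids all caps $\mathcal C_b$ with $b\ne a$.

The same holds for $\nabla g_{\{a\}}$ on $\mathcal U$. To see this, suppose that $\nabla g_{\{a\}}(x)\in\mathcal C_b$ with $b\neq a$. Then the penalty of index $a$ vanishes near the maximizer that defines $g_{\{a\}}(x)$. That maximizer is thus a local, and hence global, maximizer of the concave problem that defines $g_\emptyset(x)$. This gives $\nabla g_\emptyset(x)\in\mathcal C_b$, which is impossible for $x\in\mathcal U$.

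The penalties of index $b\ne a$ are nonnegative and vanish at both maximizers. Hence $g_\omega=g_{\omega\cap\{a\}}$ on $\mathcal U$. It follows that, near any point, $\bar q=\frac12(q_\emptyset+q_{\{a\}})$ for some $a$.

Now $\nabla^2q_\omega\preceq4T^2(\nabla^2g_\omega+\nabla g_\omega\nabla g_\omega^T)$, with the right side evaluated at $2Tx$. By Lemma \ref{lem:potential}, \eqref{eq:hessg} and Weyl's inequality,
\[
\eig_1(\nabla^2\bar q)\le4T^2(385\mu_1+1),\qquad\eig_{2i+1}(\nabla^2\bar q)\le4T^2\cdot385\,\mu_{\lceil i/6\rceil}.
\]
For $l\le2$ we use the first bound and $1\le600\mu_1$. For $l\ge3$ we use the second with $i=\lfloor(l-1)/2\rfloor\ge l/4$.
\end{proof}

The last lemma is a smooth version of the link function of \citet{BL26}. It lets a scalar summary of the sample select the minimizer.

\begin{lem}\label{lem:link}
Let $\Theta\subset\R$ be finite, and let $x_\theta\in\R^n$ be given for each $\theta\in\Theta$. There is a smooth convex function $\Xi$ on $\R^n\times\R$, with bounded gradient and Hessian, such that the following holds for each $\theta\in\Theta$. The function $\Xi(x,t)-\theta t$ is minimized at $(x_\theta,\theta)$, and all its minimizers have $x=x_\theta$.
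\end{lem}

\begin{proof}
Let $\Xi_\theta(x,t)=\theta t-\theta^2/2+\tau\sqrt{1+\|x-x_\theta\|^2}$. At the point $(x_\theta,\theta)$ we have $\Xi_\theta-\Xi_{\theta'}=(\theta-\theta')^2/2-O(\tau)$. So for small $\tau>0$, the function $\Xi_\theta$ is the largest of the family in a neighborhood of this point.

Let $\Xi$ be the convolution of $\max_\theta\Xi_\theta$ with a smooth radial probability density $\eta$ of sufficiently small support. Then $\Xi\ge\Xi_\theta*\eta$, with equality at $(x_\theta,\theta)$. The function $(\Xi_\theta*\eta)(x,t)-\theta t$ does not depend on $t$. It is strictly convex in $x$ and symmetric about $x_\theta$. This proves the claim.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1:} we choose the sequence $\mu$. Let $s=8000\,T^2\epsilon$ and $b_j=1\wedge(\lambda_j/s)$. Take $m=m(s)$ if this is finite, and otherwise take $m$ sufficiently large. By the hypotheses and \eqref{eq:infinite}, the sum $d_m=\sum_{j\le m}b_j$ satisfies $d_m\ge C$ and $N\le c\,d_m/\epsilon^\kappa$.

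Put $n=\lfloor m/48\rfloor$, and $\mu_j=b_{24j}$ for $j\le n$. By monotonicity,
\[
\frac1{96j^2\mu_j}\le\sum_{24j\le i<24(j+1)}\frac1{i^2b_i},\qquad
\frac1{96n\mu_n}\le\sum_{24n<i\le48n}\frac1{i^2b_i}.
\]
So \eqref{eq:three} implies \eqref{eq:short}. Also $d_m\le24+24\sum_{1\le j<m/24}b_{24j}\le24+72D$, and hence $D\ge d_m/100$. Lemma \ref{lem:losses} therefore applies. Since $\mu_{\lceil l/24\rceil}\le b_l\le\lambda_l/s$, it gives
\begin{equation}\label{eq:slack}
\eig_l(\epsilon\nabla^2\bar q(x))\le\lambda_l/2\qquad\text{for all } x\in\R^n,\ l\le n .
\end{equation}

\medskip\noindent\textbf{Step 2:} we define the data. Let $\zeta=(\chi,\omega)$, where $\omega$ is a uniformly random subset of $\{1,\ldots,K\}$, and $\chi$ is an independent Bernoulli variable with mean $\alpha=(8T\epsilon)^\kappa\le1$. Call an index $a$ \emph{hidden} if $a\in\omega_i$ for every sample with $\chi_i=1$.

With probability at least $0.9$, at most $10N\alpha$ samples have $\chi_i=1$. If the constant $c$ is small enough, then $10N\alpha\le\frac12\log_2K$. Given such values of the $\chi_i$, the indices are hidden independently, each with probability at least $K^{-1/2}$. So a hidden index exists with probability at least $0.9-e^{-\sqrt K}\ge3/4$.

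Assign to the finitely many values of $\zeta$ numbers $\theta_\zeta\in(0,1/2)$ that are linearly independent over the rationals. The average $\bar\theta=\frac1N\sum_i\theta_{\zeta_i}$ then determines the sample up to its order. Let $\Theta$ be the finite set of its possible values. For $\theta\in\Theta$, put $x_\theta=y_a/2$, where $a$ is the smallest hidden index of the corresponding sample. If there is none, put $x_\theta=0$. Let $\Xi$ be given by Lemma \ref{lem:link}.

\medskip\noindent\textbf{Step 3:} we define the loss. Let $p=n+1$, write $w=(x,t)$, and put
\[
f(w,\zeta)=\frac{\epsilon\chi}\alpha\,q_\omega(x)+\gamma\big(\Xi(x,t)-\theta_\zeta t\big),
\]
where $\gamma>0$ is sufficiently small. The first term has mean $\epsilon\bar q(x)$. Since $p\le m$, we have $\lambda_p>0$. So \eqref{eq:slack} implies Assumption \ref{aspt:spec} for small $\gamma$. The gradient of the first term has norm at most $1/4$ if $\kappa=1$, and second moment at most $1/16$ if $\kappa=2$. Thus Assumption \ref{aspt:noise} also holds for small $\gamma$.

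Suppose that a hidden index exists. The empirical risk is
\[
\Fhat(w)=\frac\epsilon{\alpha N}\sum_{i=1}^N\chi_iq_{\omega_i}(x)+\gamma\big(\Xi(x,t)-\bar\theta t\big).
\]
The point $(x_{\bar\theta},\bar\theta)$ lies in $\B$ and minimizes both terms over $\R^p$. Hence every ERM $\widehat w$ minimizes both terms, and so has $x=x_{\bar\theta}=y_a/2$. Since $\bar q(y_a/2)\ge2$ and $\bar q(0)=0$,
\[
G(\widehat w)\ge F(\widehat w)-F(0)\ge2\epsilon-\gamma\big(1+\sup\|\nabla\Xi\|\big)>\epsilon .\qedhere
\]
\end{proof}

\section{Proofs for Sample Size and Low Effective Dimension}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
The upper bound is Theorem \ref{thm:upper} with $\beta=1/4$.

For the lower bound, first take $W=[-1,1]$ and $f(w,\zeta)=(\epsilon+\zeta)w$, where $\zeta$ is a random sign. The Hessian is zero. If the sample mean $\bar\zeta$ is below $-\epsilon$, the ERM has error $2\epsilon$. For $N=\lfloor\epsilon^{-2}/16\rfloor$ and small $\epsilon$, we have $\Prob(|\bar\zeta|\le\epsilon)\le(\epsilon N+1)/\sqrt N<1/2$. By symmetry, $\Prob(\bar\zeta<-\epsilon)>1/4$, so $N_\kappa(\epsilon)\ge c/\epsilon^2$. This proves the lower bound when $d(C\epsilon)<C$. In the remaining case we combine it with Theorem \ref{thm:lower}.

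For the last claim, we may assume by \eqref{eq:infinite} that $m(s)<\infty$. Let $k$ be the number of indices with $\lambda_j>2s$. Then $S_k<1/s$, so $k\le m(s)$ and $k\le d(s)$. Since $\log(1+x)\le2(1\wedge x)+(\log(x/2))_+$ and $\lambda_{k+1}\le2s$,
\[
\bar d(s)\le2d(s)+\sum_{j\le k}\log\frac{\lambda_j}{\lambda_{k+1}}\le2d(s)+\log\frac1\vartheta\,\sum_{j\le k}\Big(1+\log_2\frac{2k}j\Big)\le C_\vartheta\,d(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
If $\epsilon\le1$ and $c\epsilon S_\infty>1$, then $m(c\epsilon)$ and $\bar d(c\epsilon)$ are finite. Theorem \ref{thm:upper} gives $N_\kappa(\epsilon)<\infty$. If $\epsilon\le c$ and $C\epsilon S_\infty\le1$, then $d(C\epsilon)=\infty$ by \eqref{eq:infinite}. Theorem \ref{thm:lower} then applies to every $N$, so $N_\kappa(\epsilon)=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rates}]
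All the profiles satisfy $\lambda_{2j}\ge\vartheta\lambda_j$ for some $\vartheta>0$. By Corollary \ref{cor:sample}, it suffices to find the order of $d(s)$ as $s\to0$.

Let $\lambda_j\asymp j^{-a}$ with $a>1$. Then $S_m\asymp m^{a-1}$, so $m(s)\asymp s^{-1/(a-1)}$. This is much larger than $s^{-1/a}$, and hence $d(s)\asymp s^{-1/a}$.

Let $\lambda_j\asymp j^{-1}\log^b(ej)$ with $-1<b\le1$. If $b<1$, then $S_m\asymp\log^{1-b}m$ and $\log m(s)\asymp s^{-1/(1-b)}$. If $b=1$, then $S_m\asymp\log\log m$ and $\log m(s)=\exp(\Theta(1/s))$. In both cases, the indices $j\le s^{-2}$ contribute a negligible part of $\sum_{j\le m(s)}\lambda_j$, and all later indices have $\lambda_j\le s$. Therefore
\[
d(s)\asymp s^{-1}\log^{1+b}m(s).
\]
This is of order $s^{-2/(1-b)}$ if $b<1$, and equals $\exp(\Theta(1/s))$ if $b=1$.

In the last two rows $S_\infty<\infty$, and Theorem \ref{thm:threshold} applies.
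\end{proof}

\section{Proof for Overparameterization in Multi-class Models}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
Suppose that $\phi'(0+)=-\infty$. Then the maximizer in \eqref{eq:smoothmax} has positive entries. The implicit function theorem shows that $\Phi$ is $C^2$ and that $\nabla^2\Phi\preceq\diag(1/\phi''(\pi_i))$. The $j$-th largest $\pi_i$ is at most $1/j$, and $\|X\|\le1$. So each $f(\cdot,\zeta)$ satisfies \eqref{eq:profile} with $\lambda_j=1/\phi''(1/j)$. For this profile,
\[
S_\infty\ge\frac12\sum_{j\ge2}\frac{\phi''(1/j)}{j(j-1)}\ge\frac12\int_0^1\phi''(v)\,dv=\infty .
\]

Fix $s>0$. Theorem \ref{thm:entropy} gives a number $J$, depending only on $s$ and $\phi$, such that each $f(\cdot,\zeta_i)$ is within $4s$ on $\B$ of the maximum of $J$ of its tangent planes. The slopes $v_{i1},\ldots,v_{iJ}$ of these planes have norm at most $2$.

The vector contraction inequality of \citet{Maurer16} states that, for $1$-Lipschitz functions $h_i:\R^J\to\R$ and independent random signs,
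\[
\E\sup_w\sum_i\sigma_ih_i(z_i(w))\le\sqrt2\,\E\sup_w\sum_{i,l}\sigma_{il}z_{il}(w).
\]
We symmetrize, condition on the sample, and apply it with $z_{il}(w)=\ip{v_{il}}{w}$. This gives $\Delta_N\le8s+4\sqrt{2J/N}$. Letting $N\to\infty$ and then $s\to0$ proves the first claim.

Now suppose that $\phi'(0+)$ is finite. Subtracting a linear function from $\phi$ changes $\Phi$ by a constant, so we may assume that $\phi'(0+)=0$. Then $\phi\ge0$, and we can fix $v\in(0,1)$ with $v-\phi(v)>0$.

Let $p=2(k-1)$ and $y=1$. Let the first row of $X$ be zero, and let the other rows be the basis vectors of a uniformly random half of the coordinates. Then $f(e_a,\zeta)$ equals $\Phi(e_2)$ if coordinate $a$ is selected, and $\Phi(0)$ otherwise. We have $\Phi(0)\le0$, while
\[
\Phi(e_2)\ge v-\phi(v)-(k-1)\,\phi\Big(\frac{1-v}{k-1}\Big)\longrightarrow v-\phi(v)\qquad\text{as } k\to\infty .
\]
For fixed $N$, with probability tending to one, some coordinate $a$ is selected in no sample. For this coordinate, $F(e_a)-\Fhat(e_a)=\frac12(\Phi(e_2)-\Phi(0))$. Since $F(0)=\Fhat(0)$ always holds, the supremum over $\B$ is nonnegative. We conclude that $\Delta_N\ge\frac12(v-\phi(v))$ for every $N$.
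\end{proof}

\end{document}
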